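# On the Identifiability of Overparameterized Implicit Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit neural network can be fitted to data by changing only the $m\times m$ matrix of its implicit layer. We ask how much of this matrix is determined by the scalar function that the network computes. A ReLU implicit network has two rescaling symmetries per neuron, twice as many as a feed-forward network. We prove that, for generic weights satisfying a crossing condition, these rescalings and permutations are the only ambiguity, even among all well-posed networks of the same or smaller width. With the outer layers frozen, the function therefore determines all $m^2$ implicit weights. The condition holds on an open set at every width, once the input dimension $d$ is at least three. Under contractive Gaussian initialization, the network is identifiable with high probability up to width $e^{cd}$, and it is not identifiable beyond width $e^{Cd}$. Identifiability persists at every step of gradient descent in the overparameterized regime. We also determine all conservation laws of training. The proof combines principal pivoting with the Helly property of CAT(0) cube complexes.

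## 1 Introduction

The hidden state of an implicit neural network is the solution of a fixed-point equation (Bai et al., 2019; El Ghaoui et al., 2021). Every neuron may feed every other one, so the neurons have no natural order. A layer of $m$ neurons carries $m^2$ recurrent weights, and convergence analyses take $m$ to be large.

To isolate the role of these weights, Gao & Gao (2022) freeze the input and output layers and study optimization and generalization when only the implicit layer is trained. Their setting raises a more basic question. The output is a single number, the input dimension may be far below the width, and the solver's iterates are never observed. *Does the function computed by the network determine its implicit layer?* A companion question is which changes of the frozen layers the implicit layer can reproduce.

For feed-forward ReLU networks, identifiability has been studied in depth. Phuong & Lampert (2020) treat architectures of non-increasing width. Rolnick & Kording (2020) recover weights from the way in which the switching surfaces of neurons bend where they intersect. Bona-Pellissier et al. (2023) give sufficient conditions on the parameters, and Grigsby et al. (2023) and Grillo & Montúfar (2026) construct parameters without hidden symmetries for broad classes of architectures. Gegenfurtner et al. (2026) describe the symmetries of three-layer networks. These results rely on the order of the layers. Albertini & Sontag (1993) allow cycles, but observe the network's response over time. We know of no identifiability theorem for a ReLU network observed only at equilibrium.

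We start, as Rolnick & Kording do, from intersections of switching surfaces. In an implicit layer both surfaces bend, and the bending does not reveal a weight. It reveals an entry of a Schur complement that involves all neurons active at that point. Different pairs of neurons meet at different points, so these entries belong to different matrices. We show that the local observations can nevertheless be assembled, because the input sphere is simply connected.

**Main contribution**: We study ReLU implicit networks with linear input injection.

- We prove that a generic network whose switching surfaces cross pairwise is determined by its function, up to permutation and two rescalings per neuron. The competing network need only be well posed and no wider. Such networks exist at every width for every $d\ge3$.
- We show that the threshold for identifiability under Gaussian initialization is $d\asymp\log m$. Above it, every iterate of gradient descent on a sufficiently wide implicit layer is identifiable.
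- We deduce that training all layers has exactly $2m$ independent conservation laws, and that finitely many noiseless samples determine the network exactly.

## 2 Preliminaries of Implicit Deep Learning

**Notation**: We write $\|\cdot\|$ for the Euclidean and operator norms, $[m]=\{1,\dots,m\}$, and $\triangle$ for symmetric difference. For $S\subset[m]$, $M_{SS}$ is a principal submatrix and $W_S$ consists of the columns indexed by $S$. The ReLU is $\sigma$. Throughout, $m\ge2$.

We use the model of Gao & Gao (2022), with the identity as the input activation:
$$f_\theta(x)=\tfrac1{\sqrt m}\,b^Tz(x),\qquad z=\sigma(h),\qquad h=\gamma A^Tz+W^Tx. \tag{1}$$
Here $A\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{d\times m}$ have columns $a_r$ and $w_r$, and $\gamma>0$ is fixed. By homogeneity, $f_\theta$ is determined by its values on the unit sphere $\mathbb S^{d-1}$.

Put $M=I-\gamma A^T$, $\beta=b/\sqrt m$ and $\theta=(M,W,\beta)$. With $\xi=\sigma(-h)$, the equilibrium equation is the linear complementarity problem
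$$\xi=Mz-W^Tx,\qquad z,\xi\ge0,\qquad z^T\xi=0. \tag{2}$$
The network is *well posed* if (2) has exactly one solution for every vector in place of $W^Tx$. This holds if and only if all principal minors of $M$ are positive, and $h$ then depends continuously on $(\theta,x)$ (Cottle et al., 1992). The condition $\|\gamma A\|<1$ is sufficient.

For invertible diagonal matrices $R$ and $\Lambda$, consider the *rescaling*
$$(M,W,\beta)\mapsto(RM\Lambda,\;WR,\;\Lambda\beta). \tag{3}$$
If $R$ and $\Lambda$ are positive, the solution of (2) becomes $(\Lambda^{-1}z,R\xi)$, and $f_\theta$ is unchanged. This invariance is classical for complementarity problems. The usual ReLU rescaling is the case $R=\Lambda^{-1}$. The case $R=I$ shows that the implicit layer can reproduce any change of the output weights that preserves their signs.

Two networks are *equivalent* if they differ by a positive rescaling and a permutation of the neurons. A network of width $m$ is *identifiable* if every well-posed network of width at most $m$ with the same function is equivalent to it. In particular, no narrower well-posed network computes that function.

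If no $\beta_r$ vanishes, exactly one rescaling, possibly with negative entries, achieves $\beta_r=M_{rr}=1$ for all $r$. Its remaining entries are the *normal form*
$$\bar M_{rs}=\frac{\beta_rM_{rs}}{M_{rr}\beta_s}\quad(r\ne s),\qquad \bar w_r=\frac{\beta_r}{M_{rr}}\,w_r. \tag{4}$$
We call $\theta$ *generic* if these $N=m(m-1)+md$ numbers are defined and algebraically independent over $\mathbb Q$. For each $b$ without zero entries, almost every $(A,W)$ is generic.

By *Gaussian initialization* we mean independent draws
$$a_r\sim\mathcal N(0,I_m),\quad w_r\sim\mathcal N(0,I_d),\quad b_r\sim\mathcal U\{-1,1\},\qquad \gamma=\gamma_0/\sqrt m, \tag{5}$$
with a fixed $\gamma_0\in(0,1/2)$. In this range $\|\gamma A\|<1$ with high probability, which always means with probability tending to one as $m\to\infty$.

## 3 Identifiability

A *wall* of neuron $r$ is a connected component of $\{x\in\mathbb S^{d-1}:h_r(x)=0\}$. A network is *crossing* if one can choose a wall for each neuron so that every two chosen walls meet. Nothing is required of the other walls.

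**Theorem 3.1.** *Let $d\ge3$. Every well-posed, generic, crossing network is identifiable. In particular, any well-posed network with the same $W$, $b$ and function has the same matrix $A$.*

The next proposition supplies crossing networks. Write $\omega_r=w_r/\|w_r\|$.

**Proposition 3.2.** *Let $d\ge3$. A well-posed network is crossing in each of the following cases.*

*(a) $W$ has rank $m$.*

*(b) The $w_r$ are pairwise linearly independent, and*
$$h_r(\omega_r+t\omega_s)>0>h_r(-\omega_r-t\omega_s)\qquad\text{for all } r\ne s,\ |t|\le1. \tag{6}$$

By (a), almost every well-posed network with $d\ge\max(m,3)$ is identifiable. Let $\Omega$ be the set of well-posed networks that satisfy (b) and have no zero output weight. This set is open, and (6) holds at $A=0$ for any pairwise independent $w_r$. Hence $\Omega$ is nonempty at every width. A scalar function of three variables can thus determine an arbitrarily large implicit layer.

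### 3.1 Proof sketch of Theorem 3.1

Complete proofs are in Appendices B and C. A *tableau* $T=(M,W,\beta,g)$ is the linear system
$$\xi=Mz-W^Tx,\qquad f=\beta^Tz+g^Tx.$$
A network has $g=0$. For $S\subset[m]$, solve for
$$z_S=M_{SS}^{-1}(\xi_S-M_{SS^c}z_{S^c}+W_S^Tx), \tag{7}$$
substitute, and exchange the names of $z_r$ and $\xi_r$ for $r\in S$. The result is the *principal pivot* $T^S=(M^S,W^S,\beta^S,g^S)$.

Pivots satisfy $(T^S)^J=T^{S\triangle J}$ and preserve positivity of all principal minors (Cottle et al., 1992). Consequently,
$$g^{S\triangle J}=g^S+W^S_J\,(M^S_{JJ})^{-T}\beta^S_J. \tag{8}$$
A rescaling only multiplies the variables $z_r,\xi_r$ by nonzero numbers. It therefore changes neither the *slopes* $g^S$ nor the normal form $(\bar M^S,\bar W^S)$ of $T^S$.

Let $\mathcal C_S$ be the cell on which $h_r\ge0$ for $r\in S$ and $h_r\le0$ for $r\notin S$. On this cell the variables $z$ of $T^S$ vanish. By uniqueness in (2),
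$$\mathcal C_S=\{x:(W^S)^Tx\le0\},\qquad\text{and on it}\quad |h|=-(W^S)^Tx,\quad f_\theta(x)=(g^S)^Tx. \tag{9}$$
We call $S$ *realized* if $\mathcal C_S\ne\{0\}$.

**Lemma 3.3.** *Let $\theta$ be well posed and generic.*

*(i) For each $S$, no entry of $\beta^S$ vanishes, and any $d$ or fewer columns of $W^S$ are linearly independent. The $2^m$ slopes are distinct.*

*(ii) If $\mathcal C_S\cap\mathcal C_J\neq\{0\}$, this intersection has dimension $d-|S\triangle J|$. A realized cell $\mathcal C_S$ is the closure of the set of points near which $f_\theta$ is linear with slope $g^S$.*

The four slopes around an intersection of two walls reveal a $2\times2$ block of one pivot.

**Lemma 3.4.** *Let $\theta$ be well posed and generic, and let $r\neq s$. The slopes at $S$, $S\triangle\{r\}$, $S\triangle\{s\}$ and $S\triangle\{r,s\}$ determine $\bar w_r^S,\bar w_s^S,\bar M^S_{rs},\bar M^S_{sr}$ by rational formulas over $\mathbb Q$.*

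A count of transcendence degrees, of the kind used in generic rigidity (Connelly, 2005), then excludes degenerate competitors.

**Lemma 3.5.** *Let $\theta$ be as in Theorem 3.1, and let $\mathbb K$ be the field generated by the coordinates of its realized slopes. These coordinates have transcendence degree $N$, and their Jacobian with respect to $\theta$ has rank $N$.*

*Suppose that $\theta'$ is well posed, has width at most $m$, and has every realized slope of $\theta$ among its slopes. Then $\theta'$ has width $m$, is generic, and has a normal form that is algebraic over $\mathbb K$.*

Now let $\theta'$ be well posed, of width at most $m$, with $f_{\theta'}=f_\theta$. By (9), Lemma 3.5 applies, so $\theta'$ is generic. Define a partial bijection $\tau$ by setting $\tau(S)=S'$ when $g^S=g'^{S'}$.

Identify subsets of $[m]$ with vertices of the cube $[-1,1]^m$. Let $Y$ be the union of the faces whose vertices $\tau$ maps isometrically, in Hamming distance, onto the vertices of a face. For $x\ne0$, let $F_x$ be the face with vertex set $\{S:x\in\mathcal C_S\}$.

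**Lemma 3.6.** *The cube complex $Y$ contains every $F_x$. If several edges at a vertex of $Y$ pairwise span squares of $Y$, then they span a cube of $Y$.*

The second assertion is a version of the cube-completion property of lattices with planar quadrilaterals (Doliwa & Santini, 1997). It is also Gromov's condition for nonpositive curvature.

The sphere maps into $Y$, and the map lifts to the universal cover. There the chosen walls give $m$ pairwise intersecting hyperplanes, which have a common point by a theorem of Sageev. Thus $Y$ is the whole cube. The two networks agree on all $2^m$ slopes, including those that no input realizes, and Lemma 3.4 at $S=\emptyset$ recovers the weights.

## 4 Optimization

Fix data with $\|x_i\|=1$ and $|y_i|\le1$ for $i\in[n]$. Let $u$ be the vector of predictions and $L=\frac12\|u-y\|^2$. Starting from (5), we train only the implicit layer:
$$A_{k+1}=A_k-\eta\nabla_AL(A_k).$$
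Gradients are computed by implicit differentiation with $\sigma'(0)=0$. Let $H(0)$ be the Gram matrix of the gradients $\nabla_Af(x_i)$ at $A_0$. As in Gao & Gao (2022), we work under a lower bound on its least eigenvalue.

**Theorem 4.1.** *There are $C_1,c_1>0$, depending only on $\gamma_0$, with the following property. Let $\lambda_0\in(0,1]$, $m\ge(n/\lambda_0)^{13}$, $C_1\log m\le d\le m$ and $0<\eta\le c_1/n$. With high probability, if $\lambda_{\min}(H(0))\ge\lambda_0$, then for all $k\ge0$:*

- *$\|\gamma A_k\|<1$;*
- *$\|u_k-y\|\le(1-\eta\lambda_0/2)^k\|u_0-y\|$;*
- *the network $(A_k,W,b)$ is generic, lies in $\Omega$, and is identifiable.*

The new assertion is the third. The first two follow the argument of Du et al. (2019), and we have not optimized the exponent 13.

Identifiability also limits what training can conserve. Following Marcotte et al. (2023), we call a $C^1$ function $Q$ of $(A,W,b)$ a *conservation law* if $\nabla Q$ is orthogonal to $\nabla_{(A,W,b)}f(x)$ whenever no $h_r(x)$ vanishes. Such a function is constant along every gradient flow that avoids zero preactivations at almost all times.

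**Theorem 4.2.** *Let $d\ge3$. The $2m$ functions*
$$\gamma^{-2}\|Me_r\|^2+b_r^2,\qquad \gamma^{-2}\|M^Te_r\|^2+\|w_r\|^2\qquad(r\in[m]) \tag{10}$$
*are conservation laws. On $\Omega$ they are independent, and every conservation law is locally a function of them. For a network as in Theorem 3.1, the gradients $\nabla_Af(x)$ span $\mathbb R^{m\times m}$.*

Thus training only the implicit layer conserves nothing on $\Omega$, and its Gram matrix has rank $m^2$ on suitable inputs. For linear equilibrium models, Dandapanthula & Ramdas (2025) found a conservation law of the second type in (10).

### 4.1 Proof sketch of Theorem 4.1

At the points in (6), the direct input to neuron $r$ has size of order $\sqrt d$. We show that its recurrent input is $O(\sqrt{\log m})$ throughout training.

A bound on $\|A_k-A_0\|_F$ is not enough, since the movement could concentrate on one neuron. We use instead that $A_k-A_0$ stays close to the span of the $n$ initial gradients, and that these gradients barely depend on $a_r$. The recurrent input is then controlled by a Gaussian process with a small index set. Appendix D gives the proof.

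## 5 Generalization

For labels produced by a network as in Theorem 3.1, the generalization error of every interpolating network of the same width eventually equals zero.

**Theorem 5.1.** *Let $\theta$ be as in Theorem 3.1. Draw $x_1,x_2,\dots$ independently from a positive density on $\mathbb S^{d-1}$, and put $y_i=f_\theta(x_i)$. Almost surely there is a finite $n$ such that every well-posed network of width at most $m$ that fits the first $n$ samples is equivalent to $\theta$.*

With $W$ and $b$ frozen at their true values, the loss then has exactly one well-posed global minimizer. The proof, in Appendix F, gives no quantitative bound on $n$.

## 6 Discussion on initialization

Identifiable networks exist at every width. Random networks are identifiable only up to a width exponential in the input dimension.

**Theorem 6.1.** *There are $C_1>c_0>0$, depending only on $\gamma_0$, such that the following hold with high probability under (5).*

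*(i) If $d\ge C_1\log m$, the network is identifiable.*

*(ii) If $d\le c_0\log m$, some neuron has a negative preactivation on the whole sphere. The network is then not identifiable, and $W$, $b$ and the function do not determine $A$.*

The obstruction in (ii) comes from the nonnegativity of $z$. The mean of the column $a_r$ acts as a bias for neuron $r$. The most negative of these $m$ biases has size of order $\sqrt{\log m}$, while the rest of that neuron's input is $O(\sqrt d)$. Appendix G makes this precise.

## 7 Conclusion

The implicit layer can absorb the magnitudes of the input and output weights of each neuron. For generic crossing networks, this and relabeling are the only redundancies. Such networks include Gaussian initializations up to exponential width and the iterates of overparameterized training. Our results concern exact equality of functions and linear input injection. Stability under noise, nonlinear input features, and the constant in the threshold $d\asymp\log m$ remain open.

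## A Useful mathematical lemmas

**Lemma A.1** (Gromov, 1987; Sageev, 1995). *Let $Y$ be a connected subcomplex of $[-1,1]^m$ in which edges at a vertex span a cube whenever they pairwise span squares. Its universal cover is a CAT(0) cube complex. In a CAT(0) cube complex, finitely many pairwise intersecting hyperplanes have a common point.*

The hyperplanes of this cover are the connected components of the preimages of the sets $\{p\in Y:p_r=0\}$.

**Lemma A.2** (Phragmén–Brouwer; see Wilder, 1949). *Let $d\ge3$. If a closed subset of $\mathbb S^{d-1}$ separates two points, then one of its connected components separates them.*

We also use Hoeffding's, Dudley's and Chevet's inequalities, Gaussian concentration, and the standard singular value bounds for Gaussian matrices (Vershynin, 2018).

## B Proofs of Lemmas 3.3–3.6

We first record an expansion. Let $M=I+E$ and $\beta=\mathbf 1$. Put $\epsilon_r=-1$ for $r\in S$ and $\epsilon_r=1$ otherwise. Substituting (7) gives
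$$M^S_{rs}=\delta_{rs}+\epsilon_rE_{rs}+O(\|E\|^2),\qquad w_r^S=\epsilon_rw_r+O(\|E\|),\qquad\beta^S_r=1+O(\|E\|). \tag{11}$$
At $E=0$ we have $g^S=\sum_{r\in S}w_r$.

**Proof of Lemma 3.3.** The claims in (i) are invariant under rescaling. Each follows from the nonvanishing of a rational function, over $\mathbb Q$, of the normal form. These functions are not identically zero, as one sees at $E=0$. They are therefore nonzero at a generic point.

For (ii), take $x\ne0$ in $\mathcal C_S\cap\mathcal C_J$. By (i), fewer than $d$ of the constraints in (9) are tight at $x$, and they are linearly independent. Near $x$, the cell $\mathcal C_S$ is thus the product of an orthant and a linear space. Its intersection with $\mathcal C_J$ is obtained by making the constraints indexed by $S\triangle J$ equalities. This gives the dimension.

Taking $J=S$ shows that realized cells are full-dimensional. They cover $\mathbb R^d$ and have distinct slopes, which proves the last claim. ∎

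**Proof of Lemma 3.4.** Put $T^S$ in normal form. By (8),
$$g^{S\triangle\{r\}}-g^S=\bar w_r^S,\qquad g^{S\triangle\{s\}}-g^S=\bar w_s^S,\qquad g^{S\triangle\{r,s\}}-g^S=\mu\bar w_r^S+\nu\bar w_s^S,$$
where
$$\mu+\bar M^S_{sr}\nu=1,\qquad \bar M^S_{rs}\mu+\nu=1.$$
The two vectors are independent, so Cramer's rule recovers $\mu$ and $\nu$ from the slopes. Up to nonzero factors, $\mu$ and $\nu$ are the entries $r$ and $s$ of $\beta^{S\triangle\{r,s\}}$, so neither vanishes. Hence $\bar M^S_{rs}=(1-\nu)/\mu$ and $\bar M^S_{sr}=(1-\mu)/\nu$. ∎

**Proof of Lemma 3.5.** For each pair $r\ne s$, choose a point where $h_r=h_s=0$ and a set $S_{rs}$ whose cell contains it. The four sets in Lemma 3.4 are then realized. For each $r$, let $S_r$ be one of the sets $S_{rs}$.

By Lemma 3.4, the $N$ coordinates of
$$\Phi=\big((\bar M^{S_{rs}}_{rs})_{r\ne s},\ (\bar w_r^{S_r})_r\big)$$
are rational functions of realized slopes, regular at their values for $\theta$. They also form a rational map over $\mathbb Q$ of the normal form of $\theta$.

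The first block of $\Phi$ does not depend on $\bar W$. By (11), the Jacobian of $\Phi$ at $\bar M=I$ is triangular with diagonal entries $\pm1$. So its determinant is not identically zero. At a generic point the determinant is therefore nonzero, and the coordinates of $\Phi$ are algebraically independent. The rank and the transcendence degree are thus at least $N$. They are at most $N$ because the slopes are rational in the normal form.

Now pad $\theta'$ to width $m$ with isolated neurons whose input and output weights are zero. Rescale it so that $M'_{rr}=1$ and $\beta'_r\in\{0,1\}$ for all $r$. The field generated by its other $N$ entries contains $\mathbb K$. These entries are therefore algebraically independent, and algebraic over $\mathbb K$.

Suppose that some $\beta'_r=0$. A further rescaling with $R_{rr}\Lambda_{rr}=1$ preserves the normalization and makes the first coordinate of $w'_r$ equal to $0$ or $1$. This contradicts the independence just proved. Hence no $\beta'_r$ vanishes, no neuron was added, and $\theta'$ is generic. ∎

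**Proof of Lemma 3.6.** By Lemma 3.3(ii), the two networks have the same realized cells, with $\mathcal C_S=\mathcal C'_{\tau(S)}$. Thus $\tau$ maps the vertices of $F_x$ bijectively onto those of the corresponding face $F'_x$. The distance between two such vertices is the codimension of the intersection of their cells, so $\tau$ preserves it. Hence $F_x\subset Y$.

Next, suppose that the edges at $S$ in the directions $r\in I$ pairwise span squares of $Y$. There are distinct indices $r'$, one for each $r\in I$, such that
$$\tau(S\triangle\{r\})=\tau(S)\triangle\{r'\},\qquad\tau(S\triangle\{r,s\})=\tau(S)\triangle\{r',s'\}.$$
By Lemma 3.4, the normal forms of $T^S$ and $T'^{\tau(S)}$ agree on all entries indexed by $I$, under the correspondence $r\mapsto r'$. Formula (8) then gives $g^{S\triangle J}=g'^{\tau(S)\triangle J'}$ for every $J\subset I$. So the cube spanned by these edges lies in $Y$. ∎

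## C Proofs of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** Let $\theta'$ be well posed, of width at most $m$, with $f_{\theta'}=f_\theta$. Each realized cell of $\theta$ shares an open set with a cell of $\theta'$, so its slope is a slope of $\theta'$. By Lemma 3.5, $\theta'$ is generic of width $m$, and Lemma 3.6 applies.

Define a continuous map $\pi:\mathbb S^{d-1}\to[-1,1]^m$ by
$$\pi(x)_r=\max\{-1,\min\{1,h_r(x)/\varepsilon\}\}.$$
Each $x$ has a neighborhood on which the preactivations that are nonzero at $x$ keep their signs and stay bounded away from zero. For all small $\varepsilon$, the map $\pi$ sends this neighborhood into $F_x$. By compactness, we can fix $\varepsilon$ so that $\pi$ takes values in $Y$, and hence in one component of $Y$.

Since $d\ge3$, the sphere is simply connected, and $\pi$ lifts to the universal cover of that component. The chosen wall of neuron $r$ is connected, and $\pi_r=0$ on it. Its lift therefore lies in a single hyperplane over $\{p_r=0\}$.

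These $m$ hyperplanes intersect pairwise because the walls do. By Lemmas 3.6 and A.1, they have a common point. That point projects to the center of $[-1,1]^m$, so $Y$ is the whole cube and $\tau$ is an isometry of its vertex set.

Both networks have slope zero at $\emptyset$, so $\tau(\emptyset)=\emptyset$. Hence $\tau$ is induced by a permutation of $[m]$, and after relabeling it is the identity. By Lemma 3.4 at $S=\emptyset$, the normal forms agree. Thus $\theta'=(RM\Lambda,WR,\Lambda\beta)$ for invertible diagonal $R$ and $\Lambda$.

It remains to check signs. Both $M$ and $M'$ have positive diagonals, so $R_{rr}\Lambda_{rr}>0$. Take an interior point $x$ of a realized cell $\mathcal C_S=\mathcal C'_S$. Both $(w_r^S)^Tx$ and $(w_r'^S)^Tx$ are negative. The second divided by the first is $R_{rr}$ for $r\notin S$ and $\Lambda_{rr}^{-1}$ for $r\in S$. So $R$ and $\Lambda$ are positive.

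Finally, suppose that the two networks have the same $W$ and $b$. The $w_r$ are pairwise independent, so the permutation is trivial and $R=I$. No $b_r$ vanishes, so $\Lambda=I$. ∎

**Proof of Proposition 3.2.** (a) Complete $W^T$ to an invertible matrix by adding rows $V$. Well-posedness makes $x\mapsto(h(x),Vx)$ a positively homogeneous homeomorphism of $\mathbb R^d$. The induced homeomorphism of the sphere sends the sets $\{h_r=0\}$ to coordinate great spheres. For $d\ge3$ these are connected and meet pairwise.

(b) Let $P_r$ be the radial projection onto the sphere of
$$\{\omega_r+t\omega_s:s\ne r,\ |t|\le1\}.$$
This set is connected. By (6), $h_r$ is positive on $P_r$ and negative on $-P_r$. By Lemma A.2, some wall $\Sigma_r$ of neuron $r$ separates $P_r$ from $-P_r$. All four sets $(\pm P_r)\cap(\pm P_s)$ are nonempty, since they contain the directions of $\pm\omega_r\pm\omega_s$.

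Suppose that $\Sigma_r\cap\Sigma_s=\emptyset$. The connected set $\Sigma_s$ lies in one component of the complement of $\Sigma_r$. So one of $\pm P_r$ lies in a component $O_r$ that misses $\Sigma_s$. Define $O_s$ in the same way.

The sets $O_r$ and $O_s$ intersect. Since $O_r$ is connected and misses $\Sigma_s$, we get $O_r\subset O_s$, and by symmetry they are equal. Their common boundary is nonempty and lies in $\Sigma_r\cap\Sigma_s$, a contradiction. ∎

## D Proof of Theorem 4.1

Constants $C$ depend only on $\gamma_0$, and $m$ is large. Fix $2\gamma_0<\rho_0<\rho<1$ and put $K=(n/\lambda_0)\log m$. With high probability, $\|\gamma A_0\|\le\rho_0$ and $\|W\|\le3\sqrt m$.

For $\|\gamma A\|,\|\gamma A'\|\le\rho$ and unit vectors $x,x'$, the equilibrium equations give
$$\begin{aligned}&\|z_A(x)\|\le C\sqrt m,\qquad\|h_A(x)-h_A(x')\|\le C\sqrt m\,\|x-x'\|,\\&\|h_A(x)-h_{A'}(x)\|\le C\|\gamma(A-A')^Tz_{A'}(x)\|\le C\|A-A'\|.\end{aligned}\tag{12}$$
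At the input $x_i$, let $D=\operatorname{diag}(\sigma'(h))$. The gradient of the output is
$$G_i(A)=\frac{\gamma_0}{m}zv^T,\qquad v=Dp,\qquad p=(I-\gamma AD)^{-1}b=b+\gamma Av.$$
Thus $\|G_i(A)\|_F\le C$, and we choose $c_1$ so that $\eta\|H(0)\|\le1$. Let $A^{(r)}$ be $A_0$ with its column $a_r$ replaced by zero. Then $\|A^{(r)}\|\le\|A_0\|$.

**Step 1: initialization.** With high probability, for all $i$ and $r$,
$$\|p_{A_0}(x_i)\|_\infty+|f_{A_0}(x_i)|+|\gamma a_r^Tz_{A^{(r)}}(x_i)|\le C\sqrt{\log m},\tag{13}$$
$$\#\{s:|h_{A_0}(x_i)_s|\le m^{-1/3}\}\le Km^{2/3}.\tag{14}$$
The entries of $p_{A_0}(x_i)$ and the value $f_{A_0}(x_i)$ are linear forms in $b$ with coefficient vectors of norm at most $C$. The last term in (13) is conditionally Gaussian in $a_r$, with variance at most $C$. So (13) follows from Hoeffding's inequality, Gaussian tails and a union bound.

For (14), vary only the standard Gaussian $t=w_s^Tx_i$. The resulting changes satisfy $\Delta h=\gamma A_0^T\Delta z+\Delta t\,e_s$. Hence
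$$\|\Delta h\|^2\le\rho^2\|\Delta h\|^2+|\Delta h_s|^2,\qquad |\Delta t|\le2\|\Delta h\|\le C|\Delta h_s|.$$
The event $|h_s|\le m^{-1/3}$ therefore has conditional probability at most $Cm^{-1/3}$. Summing over $i$ and $s$ and applying Markov's inequality gives (14).

**Step 2: stability of the gradients.** Suppose that $\|A-A_0\|_F\le K$ or $A=A^{(r)}$. Fix $x_i$, and use the subscript $0$ for quantities at $A_0$. In both cases, (12) and (13) give
$$\|h-h_0\|\le CK,\qquad\|\gamma(A-A_0)v_0\|\le CK.$$
By (14), $D$ and $D_0$ differ in at most $CK^2m^{2/3}$ entries. The identity
$$(I-\gamma DA)(v-v_0)=\gamma D(A-A_0)v_0+(D-D_0)p_0$$
then yields $\|v-v_0\|\le CKm^{1/3}\sqrt{\log m}$. Therefore
$$\|G_i(A)-G_i(A_0)\|_F\le\varepsilon:=CKm^{-1/6}\sqrt{\log m}.\tag{15}$$
Since $2/13<1/6$, we have $K\varepsilon\to0$.

**Step 3: the trajectory.** Write $\delta_k=u_k-y$. By (13), $\|\delta_0\|\le C\sqrt{n\log m}$. If the claimed decay holds up to step $k$, then
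$$\sum_{j\le k}\eta\|\delta_j\|_1\le Cn\sqrt{\log m}/\lambda_0=o(K).$$
So $A_0,\dots,A_{k+1}$ lie in the Frobenius ball of radius $K$ about $A_0$, where $\|\gamma A\|\le\rho$.

Along a segment in this ball, $f_A(x_i)$ is continuous and piecewise rational. On each piece its derivative is given by $G_i(A)$. By (15),
$$\|\delta_{k+1}-(I-\eta H(0))\delta_k\|\le C\eta n\varepsilon\|\delta_k\|\le\tfrac12\eta\lambda_0\|\delta_k\|.$$
This completes the induction and proves the first two assertions.

Summing the updates and applying (15) twice shows that, for every $k$ and $r$,
$$A_k=A^{(r)}_\alpha+a_re_r^T+E,\qquad A^{(r)}_\alpha:=A^{(r)}+\sum_i\alpha_iG_i(A^{(r)}),\tag{16}$$
for some $\|\alpha\|_1\le K$ and $\|E\|_F\le2K\varepsilon\le1$.

**Step 4: crossing.** Fix $r\ne s$. Condition on everything except $a_r$, on the event that $\|\gamma A^{(r)}\|\le\rho_0$ and $\|W\|\le3\sqrt m$. Consider
$$\Gamma(x,\alpha)=\gamma a_r^Tz_{A_\alpha^{(r)}}(x),$$
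where $x$ ranges over the unit circle of $\operatorname{span}(w_r,w_s)$ and $\|\alpha\|_1\le K$.

This is a centered Gaussian process with variance at most $C$. By (12), its increments have standard deviation at most
$$C\|x-x'\|+C\|\alpha-\alpha'\|_1/\sqrt m.$$
Dudley's inequality gives $\mathbb E\sup|\Gamma|\le C(1+K\sqrt{n/m})\le C$. By Gaussian concentration and a union bound, with high probability $\sup|\Gamma|\le C\sqrt{\log m}$ for all pairs $r,s$.

By (12) and (16), $\|h_{A_k}(x)-h_{A_\alpha^{(r)}}(x)\|\le C\sqrt{\log m}$ on this circle. By (13) and (15), column $r$ of $A^{(r)}_\alpha$ has norm at most $K(\varepsilon+C\sqrt{(\log m)/m})\le1$. Hence, on the circle and for all $k$,
$$|h_{A_k}(x)_r-w_r^Tx|\le C\sqrt{\log m}.\tag{17}$$

If $C_1$ is large, then with high probability $\|w_r\|\ge\sqrt d/2$ and $|\omega_r^T\omega_s|\le1/2$ for all $r\ne s$. For $x=\omega_r+t\omega_s$ with $|t|\le1$, we then have $\|x\|\le2$ and $w_r^Tx\ge\sqrt d/4$. For large $C_1$, (17) and homogeneity give (6). Thus every iterate lies in $\Omega$.

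**Step 5: genericity.** Fix $b$. Given the active sets $S_1,\dots,S_n$ of the training inputs, one step of gradient descent is the rational map
$$(A,W)\mapsto\Big(A-\frac\eta2\nabla_A\sum_i\big((g^{S_i})^Tx_i-y_i\big)^2,\ W\Big).$$
Its Jacobian determinant equals one at $W=0$, so it is nonzero almost everywhere. Preimages of null sets under this map are therefore null. There are finitely many such maps, so almost surely every iterate is generic. Proposition 3.2 and Theorem 3.1 finish the proof. ∎

## E Proof of Theorem 4.2

In the coordinates $(A,W,b)$, the gradients of the functions (10) are twice the infinitesimal generators of (3). Positive rescalings preserve $f$, so these functions are conservation laws. When all $b_r$ and $w_r$ are nonzero, the $b$- and $W$-components show that the $2m$ gradients are linearly independent.

Let $\theta$ be as in Theorem 3.1. In the interior of a realized cell, the parameter gradient of $f(x)$ is that of $(g^S)^Tx$. By Lemma 3.5, these gradients span a space of dimension $N$. The number of parameters is $m^2+md+m=N+2m$. So the orthogonal complement of this space is spanned by the gradients of (10).

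The gradient of any conservation law therefore lies in the span of the gradients of (10) at each generic point of $\Omega$. By continuity, this holds throughout $\Omega$. The law is then locally constant on the level sets of the submersion (10), so it is locally a function of (10).

Finally, let $V$ be orthogonal to every $\nabla_Af(x)$. Then $(V,0,0)$ is a linear combination of the gradients of (10). Its $b$- and $W$-components force all coefficients to vanish, so $V=0$. ∎

## F Proof of Theorem 5.1

Almost surely the sample sequence is dense and any $d$ of its points are linearly independent. Choose $n_0$ so that each realized cell of $\theta$ contains more than $2^m(d-1)$ of the first $n_0$ points.

Let $\theta'$ be well posed, of width at most $m$, and fit these samples. In each realized cell of $\theta$, some $d$ sample points lie in a common cell of $\theta'$. The two slopes agree on these points, so they are equal. By Lemma 3.5, $\theta'$ has width $m$ and its normal form is algebraic over the countable field $\mathbb K$.

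The normal forms of all such $\theta'$ thus form a countable set. This set is also semialgebraic, by the Tarski–Seidenberg theorem, so it is finite. A normal form and the signs of $\beta'$ determine a well-posed network up to positive rescaling. Hence only finitely many functions $f_{\theta'}$ occur.

Each of these functions other than $f_\theta$ differs from $f_\theta$ on an open set, and is excluded by some later sample. Once all of them are excluded, Theorem 3.1 applies. ∎

## G Proof of Theorem 6.1

(i) The network is almost surely generic and is well posed with high probability. For $d\le m$, Step 4 of Appendix D with $k=0$, $\alpha=0$ and $E=0$ uses no data and proves (6). For $d>m$, the matrix $W$ has rank $m$. Apply Proposition 3.2 and Theorem 3.1.

(ii) Take $c_0\le1$, and let $\rho$ be as in Appendix D. Write $a_r=t_r\mathbf 1/\sqrt m+a_r^\perp$ with $a_r^\perp\perp\mathbf 1$. The $t_r$ are independent standard Gaussians, independent of $W$ and of all $a_s^\perp$. Condition on them, and let $r$ minimize $t_r$. With high probability, $t_r\le-\sqrt{\log m}$.

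Let $\zeta(x)$ be the equilibrium after $a_r$ and $w_r$ are replaced by zero, and let $q(x)$ be the corresponding injected vector. We first show that, with high probability,
$$\|\zeta(x)\|_1\ge cm\qquad\text{for all }x\in\mathbb S^{d-1},\tag{18}$$
where $c>0$ depends only on $\gamma_0$.

Since $d\le\log m$, the singular value bounds and Chevet's inequality give, uniformly on the sphere,
$$\|q\|\ge\sqrt m/2,\qquad\|q\|_4\le Cm^{1/4},\qquad|\mathbf 1^Tq|\le\Big\|\sum_{s\ne r}w_s\Big\|=o(m).$$
By Hölder's inequality, $\|q\|_1\ge\|q\|^3/\|q\|_4^2\ge cm$. Since $2\|\sigma(q)\|_1=\|q\|_1+\mathbf 1^Tq$, it follows that $\|\sigma(q)\|\ge c\sqrt m$. The equilibrium equation and Hölder's inequality also give
$$\|\sigma(q)\|\le(1+\rho)\|\zeta\|,\qquad(1-\rho)\|\zeta\|^2\le\zeta^Tq\le\|\zeta\|_1^{1/2}\|\zeta\|^{1/2}\|q\|_4.$$
Together these bounds prove (18).

Because $\zeta\ge0$, the input that neuron $r$ receives in the state $\zeta(x)$ is
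$$w_r^Tx+\gamma a_r^T\zeta(x)=\big[w_r^Tx+\gamma(a_r^\perp)^T\zeta(x)\big]+\gamma_0t_r\frac{\|\zeta(x)\|_1}{m}.$$
Given everything except $(w_r,a_r^\perp)$, the bracket is a centered Gaussian process. Its variance is at most $C$, and its increments have standard deviation at most $C\|x-x'\|$. By Dudley's inequality and Gaussian concentration, its supremum is at most $C\sqrt d+(\log m)^{1/4}$ with high probability. By (18), the last term is at most $-c\gamma_0\sqrt{\log m}$.

For small $c_0$, the sum is therefore negative on the whole sphere. Thus $\zeta(x)$ is also the equilibrium of the original network, and $h_r<0$ on the sphere. Deleting neuron $r$, or making any sufficiently small change to $a_r$, leaves the function unchanged. ∎
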